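# A Worst-Case Process and a Sharp Hanson–Wright Inequality under Subgaussian Tails and β-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso guarantees for time series can be derived from subgaussian marginals and geometric β-mixing, with no model for the data. We show that the class of centered processes with these two properties has a worst member. Every such process is dominated in the convex order by a multiple of one explicit stochastic volatility process, and a corresponding statement holds for its matrix of centered products. The constants do not depend on the length of the series. For every symmetric matrix and every moment order $r\ge2$, we then determine the worst-case moment of the centered quadratic form, up to constants. In particular, the Hanson–Wright inequality holds without logarithmic factors once its term $r\|A\|$ is replaced by $r^2\|A\|$, and this replacement is necessary. Applications include the lasso on filtered data and spectral estimation.

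## 1 Introduction

Sample covariances, spectral estimates and Gram matrices of filtered regressors are quadratic forms in an observed series. For independent centered subgaussian variables, the Hanson–Wright inequality [5, 11] bounds the $L^r$ norm of $Z'AZ-\mathbb EZ'AZ$ by a multiple of $\sqrt r\|A\|_F+r\|A\|$. A single sequence, the Gaussian one, attains this order for every symmetric $A$.

Wong, Li and Tewari [14] analyze the lasso for stationary series with subgaussian marginals and geometrically decaying β-mixing coefficients. Their main tool is an inequality of Hanson–Wright type for $A=I$. This suggests a question: *which process plays the role of the Gaussian under their assumptions, and what does it give for a general matrix?* It is not clear that such a process exists. Mixing supplies no Markov or causal representation, and different matrices might have different worst cases.

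The process does exist. Activate each interval $I$ of integers independently with probability $e^{-2|I|}$. Let $L_t$ be the length of the longest active interval containing $t$, with $L_t=0$ if there is none. With independent uniform signs $\varepsilon_t$, define the **burst process**
$$\xi_t=\varepsilon_t\sqrt{L_t}.\tag{1}$$
This process satisfies the assumptions of [14]. Up to scaling, it dominates every centered process that does.

### 1.1 Overview of the Paper

Theorem 1 compares a general process with (1) for all convex functions at once. Theorem 2 computes the resulting moments, and Corollary 3 gives a bound in the usual matrix norms. Corollary 4 applies this bound to the lasso. Section 4 contains examples, and the appendices contain the proofs.

The comparison rests on two steps. An energy estimate for joint exceedances shows that the rare behavior of any mixing sequence is covered by bursts. This lets us absorb coupling errors into the convex order, one scale at a time, at a summable cost.

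### 1.2 Recent Work on Quadratic Forms in Dependent Data

The closest result we know for general matrices under mixing is due to Yaskov [17]. He proves $\operatorname{Var}(Z'AZ)\le C\|A\|_F^2$ under weaker assumptions than ours and leaves higher moments open. Merlevède, Peligrad and Rio [10] give exponential bounds for sums. These cover diagonal forms and were applied to the lasso in [15]. Han [4] treats U-statistics with a fixed kernel.

Other results require a different kind of structure. Xiao and Wu [16] use a causal representation, and Duchemin, De Castro and Lacour [3] assume a uniformly ergodic Markov chain. Adamczak [1] obtains the classical inequality from convex concentration, which Samson [12] established for bounded, sufficiently φ-mixing sequences. Under β-mixing the classical inequality is false (Example 1).

Van Handel [13], building on work of Talagrand and Liu, shows that jointly subgaussian vectors are dominated by Gaussian vectors in the convex order. Here only the marginals are controlled, and the joint subgaussian norm can grow like $\sqrt T$. We know of no earlier extremal process for this mixing class.

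Several devices in the proofs are borrowed. Cantor-type blocking comes from [10], and it was combined with total variation coupling in [2]. Lemma 6 adapts Frostman's equilibrium argument from potential theory. Lemma 11 uses Marton's sequential change of measure [9]. The form of Theorem 2, and the separate treatment of large rows in its proof, are modeled on Latała's estimates for independent variables [7].

## 2 Preliminaries

**Notation.** A prime denotes transposition. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\mathbb B_1,\mathbb B_2$ for the unit balls of $\ell_1,\ell_2$. Inequalities between vectors are coordinatewise. The subgaussian norm is $\|X\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}\|X\|_{L^r}$; for a vector, take the supremum over unit projections. Intervals are finite sets of consecutive integers. The constants $c,C$, and those implicit in $\asymp$, are absolute.

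**The β-mixing condition.** The coefficient $\beta(l)$ is the largest total variation distance, over $t$, between two laws: the joint law of the observations up to $t$ and those from $t+l$ onward, and the product of its two marginals.

**The convex order.** Write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every finite convex $f$. We use the following standard consequences of Jensen's inequality.

- *Tensorization.* Independent arguments of a separately affine map may be replaced by independent dominating ones.
- *Summation.* If $X_j\preceq Y$ and $\mu_j\ge0$, then $\sum\mu_jX_j\preceq(\sum\mu_j)Y$, whatever the joint law of the $X_j$. For centered $Y$ and $a\ge1$, $Y\preceq aY$.
- *Contraction.* If $|x|\le|y|$, then $(\varepsilon_tx_t)_t\preceq(\varepsilon_ty_t)_t$.

**The burst process.** Throughout, $\eta$ is an independent copy of $\xi$.

**Fact 1.** *The process $(\xi_t,\eta_t)$ is strictly stationary and centered, has subgaussian marginals, and satisfies $\beta(l)\le e^{-2l}$ for all $l\ge1$.*

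A finite family $\mathcal I$ of intervals has *cost* $\sum_{I\in\mathcal I}|I|$ and *profile*
$$\pi_{\mathcal I}(t)=\max\{\sqrt{|I|}:t\in I\in\mathcal I\},\qquad \max\emptyset=0.$$
For vectors indexed by a given time window, define
$$\mathcal K_r=\operatorname{conv}\{x:|x|\le\pi_{\mathcal I}\text{ for some }\mathcal I\text{ of cost at most }r\},\qquad \mathcal Z_r=\sqrt r\,\mathbb B_2+\mathcal K_r.$$
The intervals may extend beyond the window. If $y\in\mathcal K_r$ and $|x|\le|y|$, then $x\in\mathcal K_r$.

**Fact 2.** *For $r,m\ge1$, we have $\mathbb B_1\subset\mathcal K_r\subset r\mathbb B_2\cap r^{3/2}\mathbb B_1$ and $\mathcal K_{mr}\subset15m^{3/2}\mathcal K_r$.*

## 3 Main Results

### 3.1 Assumptions

Let $U=(U_t)_{t=1}^T$ and $V=(V_t)_{t=1}^T$ be real sequences. They may coincide and need not be stationary.

**Assumption 1 (Centering).** $\mathbb EU_t=\mathbb EV_t=0$ for all $t$.

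**Assumption 2 (Subgaussianity).** $\|U_t\|_{\psi_2},\|V_t\|_{\psi_2}\le\sqrt K$ for all $t$.

**Assumption 3 (β-Mixing).** For some integer $\tau\ge1$, the process $(U_t,V_t)$ satisfies $\beta(l)\le e^{-l/\tau}$ whenever $l\ge\tau$.

The condition $\beta(l)\le e^{-c_\beta l}$ of [14] gives Assumption 3 with $\tau=\lceil1/c_\beta\rceil$.

### 3.2 Comparison and Concentration Inequalities

**Theorem 1 (The Worst-Case Process).** *Under Assumptions 1–3, with $\xi$ and $\eta$ restricted to $\{1,\dots,T\}$,*
$$U\preceq C\tau^2\sqrt K\,\xi,\qquad UV'-\mathbb E[UV']\preceq C\tau^4K\,\xi\eta'.$$

**Remark 1.** With $U=V$, the second statement is also a decoupling inequality, and it includes the diagonal. We have not optimized the powers of $\tau$.

For a vector $b$ and a $T\times T$ matrix $A$, put
$$\sigma_r(b)=\sup_{x\in\mathcal Z_r}b'x,\qquad \Psi_r(A)=\sqrt r\,\|A\|_F+\sup_{x,y\in\mathcal Z_r}x'Ay.$$

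**Theorem 2 (Sharp Moments for Every Matrix).** *For all $r\ge2$, $b$ and $A$,*
$$\|b'\xi\|_{L^r}\asymp\sigma_r(b),\qquad\|\xi'A\eta\|_{L^r}\asymp\Psi_r(A).$$
*Consequently, under Assumptions 1–3,*
$$\|U'AV-\mathbb EU'AV\|_{L^r}\le C\tau^4K\,\Psi_r(A).$$
*Conversely, the stationary process $Z=\xi+\eta$ satisfies the assumptions with $\tau=1$ and absolute $K$, and for every $T$, every symmetric $A$ and every $r\ge2$,*
$$\|Z'AZ-\mathbb EZ'AZ\|_{L^r}\ge c\,\Psi_r(A).$$

**Remark 2.** Replacing $\mathcal Z_r$ by $\sqrt r\,\mathbb B_2$ recovers the classical bound. The whole effect of mixing is to add the polytope $\mathcal K_r$.

**Corollary 3 (Hanson–Wright under β-Mixing).** *Under Assumptions 1–3, for every $A$ and $r\ge2$, with probability at least $1-e^{-r}$,*
$$|U'AV-\mathbb EU'AV|\le CK\big(\tau\sqrt r\,\|A\|_F+\tau^2r^2\|A\|\big).$$

### 3.3 Estimation and Prediction Errors

Data are often detrended, prewhitened or restricted to a frequency band before a regression is run. Such filters can destroy mixing. Corollary 3 needs it only for the raw data.

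Let $(X_t,Y_t)\in\mathbb R^p\times\mathbb R^q$ be centered and mixing as in Assumption 3, with $\|X_t\|_{\psi_2}\le\sqrt{K_X}$. Stack the observations as the rows of $\mathbf X$ and $\mathbf Y$. Fix a positive semidefinite $A$ of trace one, and call $n=1/\|A\|$ the effective sample size. Define
$$\widehat\Theta\in\arg\min_\Theta\ \operatorname{tr}\big[(\mathbf Y-\mathbf X\Theta)'A(\mathbf Y-\mathbf X\Theta)\big]+\lambda\|\operatorname{vec}\Theta\|_1.$$
Put $\widehat\Gamma=\mathbf X'A\mathbf X$, and suppose $\alpha=\frac12\lambda_{\min}(\mathbb E\widehat\Gamma)>0$. The target $\Theta^\star=(\mathbb E\widehat\Gamma)^{-1}\mathbb E[\mathbf X'A\mathbf Y]$ minimizes the expected loss.

**Corollary 4 (Lasso on Filtered Data).** *Suppose $\Theta^\star$ is $s$-sparse and the entries of $\mathbf W=\mathbf Y-\mathbf X\Theta^\star$ have subgaussian norm at most $\sqrt{K_W}$. Let $\kappa=\min\{1,\alpha/K_X\}$ and $r=\max\{2,\log(pq/\delta)\}$. Take*
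$$n\ge C\Big(\frac{\tau s\log(2p)}{\kappa}\Big)^2,\qquad\lambda\ge C\sqrt{K_XK_W}\Big(\tau\sqrt{\frac rn}+\frac{\tau^2r^2}{n}\Big).$$
*Then, with probability at least $1-\delta-e^{-c\kappa\sqrt n/\tau}$, the error $\Delta=\widehat\Theta-\Theta^\star$ satisfies*
$$\|\Delta\|_F\le\frac{3\sqrt s\,\lambda}{\alpha},\qquad\operatorname{tr}(\Delta'\widehat\Gamma\Delta)\le\frac{9s\lambda^2}{2\alpha}.$$

**Remark 3.** The ordinary lasso has $A=I/T$, and for it the rate $\sqrt{s\log(pq)/T}$ is known [15]. The new feature is the arbitrary filter. For instance, projecting onto $m$ real Fourier modes gives $n=m$. We do not claim that the sample size threshold is optimal.

## 4 Examples

**Example 1 (Sums of Squares).** The squared Euclidean radius of $\mathcal K_r$ has order $r\min\{r,T\}$, and a single interval attains this order. Hence
$$\Psi_r(I)\asymp\sqrt{rT}+r\min\{r,T\}.$$
The need for $r^2\|A\|$ in Corollary 3 can be seen directly. With probability $e^{-2T}$ the whole window is active, and then $\|\xi\|_2^2\ge T^2$. The classical inequality would allow only $O(T)$ at this probability level.

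**Example 2 (Spectral Estimation).** A lag window estimator has $A_{st}=a_{s-t}/T$, where $|a_k|\le1$ and $a_k=0$ for $|k|>M\ge1$. Since $\mathcal K_r\subset r^{3/2}\mathbb B_1$,
$$\Psi_r(A)\le C\Big(\sqrt{\frac{rM}T}+\frac{rM}T+\frac{r^2\sqrt M}T+\frac{r^3}T\Big).$$
When $T\ge r^3$ and $MT\ge r^5$, the first term absorbs the last two. The bound then has the same form as for independent Gaussian data.

**Example 3 (Suprema of Quadratic Forms).** We have $\mathbb E\max_{t\le T}\sqrt{L_t}\le C\sqrt{\log(2T)}$. Theorem 1 and contraction therefore give, for every seminorm $N$ on matrices,
$$\mathbb EN(UV'-\mathbb EUV')\le C\tau^4K\log(2T)\,\mathbb EN(\varepsilon\tilde\varepsilon'),$$
where $\varepsilon,\tilde\varepsilon$ are independent sign vectors. Thus expectation bounds for suprema of decoupled Rademacher chaoses, such as those used for convolution designs in [6], transfer to mixing data at the cost of one logarithm.

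## Appendix A: Rare Behavior of a Mixing Sequence

Call a pair $(U_t,V_t)_{t\in B}$ on an interval $B$ *admissible* if it is centered, all its entries have subgaussian norm at most $1$, and $\beta(l)\le e^{1-l}$ for all $l\ge1$. Admissibility is preserved by restriction, by padding with zeros, by multiplying entries by constants in $[-1,1]$, and by concatenating independent pairs.

For a finite set $S\subset\mathbb Z$ with positive integer weights $w_t$, put
$$W(S)=\sum_{t\in S}w_t,\qquad\mathcal E(S)=\sum_{\substack{s,t\in S\\ s<t}}\frac{w_sw_t}{t-s},\qquad F(S)=W(S)-4\mathcal E(S).$$

**Lemma 5 (Joint Exceedances).** *Let $(U,V)$ be admissible on $B$, and let $\emptyset\neq S\subset B$. If events $E_t\in\sigma(U_t)$ satisfy $\mathbb P(E_t)\le e^{-2w_t}$, then*
$$\mathbb P\Big(\bigcap_{t\in S}E_t\Big)\le4^{|S|-1}e^{-F(S)}.$$

*Proof.* We use induction on $|S|$ and write $W=W(S)$. If some $w_t\ge W/2$, the probability is at most $e^{-W}\le e^{-F(S)}$. Otherwise $|S|\ge3$ and $\sum_{s<t}w_sw_t>W^2/4$. For real $u$, let
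$$a(u)=\sum_{s<u<t}\frac{w_sw_t}{t-s},\qquad d(u)=\sum_{|t-u|<W/2}w_t.$$
Then $\int4a>W^2=\int d$, so $4a(u)>d(u)$ for some $u$.

Let $S_-=\{t\in S:t\le u-W/2\}$ and $S_+=\{t\in S:t\ge u+W/2\}$. Both are proper subsets of $S$, because $a(u)>0$. Moreover,
$$F(S_-)+F(S_+)\ge F(S)-d(u)+4a(u)\ge F(S).$$
The two sets are at distance at least $W$. By mixing and induction, the probability is at most
$$4^{|S|-2}e^{-F(S)}+e^{1-W}\le4^{|S|-1}e^{-F(S)}.$$
This bound also holds when one or both sets are empty. ∎

**Lemma 6 (Covering by Bursts).** *If $(U,V)$ is admissible on $B$ and $r\ge|B|^{3/4}$, then $\mathbb P(U\notin C\mathcal K_r)\le Ce^{-r}$.*

*Proof.* Put $w_t=\lfloor U_t^2/C_1\rfloor$, with $C_1$ so large that $\mathbb P(w_t\ge m)\le e^{-2m}$ for all integers $m\ge1$. Let $H=\{t\in B:w_t\ge r^{1/3}\}$.

*Step 1: small entries.* Outside $H$ we have $|U_t|\le Cr^{1/6}$. At most $3r^{1/3}$ intervals of length $\lfloor r\rfloor$ cover $B$, and the indicator of each lies in $\sqrt{2/r}\,\mathcal K_r$. Hence $U\mathbf 1_{B\setminus H}\in C\mathcal K_r$. We may now assume $H\ne\emptyset$.

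*Step 2: an extremal subset.* Choose $S\subset H$ maximizing $F$, and write $W=W(S)$. Deleting $t\in S$ cannot increase $F$, so $4\sum_{s\in S\setminus\{t\}}w_s/|s-t|\le1$. Multiplying by $w_t$ and summing gives
$$\mathcal E(S)\le W/8,\qquad F(S)\ge W/2.\tag{2}$$
For $t\in H\setminus S$, add $t$ to $S$ and delete the other points within distance $w_t$ of it. This cannot increase $F$ either, so
$$\sum_{s\in S}\frac{w_s}{\max\{|s-t|,w_t\}}\ge\frac14.\tag{3}$$
For $t\in S$, inequality (3) follows from the term $s=t$.

*Step 3: the total weight is small.* Take a union bound over all deterministic weighted subsets of $B$ that have weights at least $r^{1/3}$, have total weight at least $4r$, and satisfy (2). Lemma 5 yields
$$\mathbb P(W\ge4r)\le e^{-r}\Big(1+4\sum_{m\ge r^{1/3}}e^{-m/4}\Big)^{|B|}\le Ce^{-r},$$
since $|B|\le r^{4/3}$. By Fact 2, it remains to prove the deterministic statement $U\mathbf 1_H\in C\mathcal K_{CW}$.

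*Step 4: a fractional cover.* Consider the dyadic intervals $I$ that meet $B$ and have $|I|<16W$. Let $3I$ be the union of $I$ and its two neighbors of the same length. Set
$$\rho_I=W(S\cap3I)/|I|,\qquad\lambda_I=\min\{1,\rho_I\}^2.$$
Fix $t\in H$. By (3), $w_t\le4W$, and points farther than $8W$ from $t$ contribute at most $1/8$ to (3). Rounding the remaining denominators up to powers of two gives
$$\sum_{I\ni t,\ |I|\ge w_t}\rho_I\ge\frac1{16}.$$
Over these same intervals, $\sum(w_t/|I|)^{1/4}<7$. So one of them has $\rho_I\ge(w_t/|I|)^{1/4}/112$, which gives $\sqrt{w_t}\le C\lambda_I\sqrt{|I|}$. Therefore
$$|U|\mathbf 1_H\le C\sum_I\lambda_I\sqrt{|I|}\,\mathbf 1_I.\tag{4}$$

Expand $\lambda_I\le\big(\sum_{s\in S\cap3I}\min\{1,w_s/|I|\}\big)^2$. Each point belongs to $3I$ for at most three intervals of each length. With $h$ ranging over powers of two,
$$\sum_I\lambda_I|I|\le3\sum_{s\in S}\sum_h\min\Big\{h,\frac{w_s^2}h\Big\}+6\sum_{\substack{s,t\in S\\ s<t}}\ \sum_{h\ge(t-s)/3}\frac{w_sw_t}h\le C(W+\mathcal E(S))\le C_2W.$$

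*Step 5: rounding.* A vertex of the polytope $\{0\le\lambda_I\le1,\ \sum\lambda_I|I|\le C_2W\}$ has at most one fractional coordinate. Rounding that coordinate up gives a dyadic family $\mathcal I$ of cost at most $(C_2+16)W$. Every dyadic family satisfies $\sum_{I\in\mathcal I}\sqrt{|I|}\mathbf 1_I\le4\pi_{\mathcal I}$. Hence the right side of (4) lies in $C\mathcal K_{CW}$. ∎

## Appendix B: Proof of the Comparison Theorem

For $t$ in an interval $B$, define $\xi^B_t$ as in (1), using only intervals whose left endpoint lies in $B$. Define $\eta^B$ in the same way. These vectors are independent for disjoint choices of $B$. Put
$$J(x,y)=(x,y,xy'),\qquad\Xi_B(D)=J(D\xi^B,D\eta^B),$$
$$\mathcal N_r=\operatorname{conv}\{(x,0,0),\ (0,y,0),\ (0,0,xy'):x,y\in\mathcal K_r\}.$$
By Fact 2, $\mathcal N_r$ is a symmetric convex body and $\mathcal N_{mr}\subset Cm^3\mathcal N_r$ for $r,m\ge1$.

Let $\mathcal F$ be the class of finite convex functions with $f\ge0$ and $f(0)=0$. To compare centered vectors it suffices to test $f\in\mathcal F$, since a supporting affine function can be subtracted. For $f\in\mathcal F$ and $a\ge1$, we have $af(z)\le f(az)$.

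**Lemma 7.** *Let $D\ge1$.*

1. *$\Xi_B(D)$ increases with $D$ in the convex order.*
2. *For $u\ge0$, $(1+u)\,\Xi_B(D)\preceq\Xi_B\big((1+\sqrt u+2u)D\big)$.*
3. *For $f\in\mathcal F$ and $r\ge1$, $\max_{D\mathcal N_r}f\le e^{6r}\,\mathbb Ef(\Xi_B(D))$.*

*Proof.* Part 1 follows from contraction and tensorization.

For part 2, put $\theta=1+\sqrt u+2u$, $a=(1+u)/\theta$ and $d=(1+u)/\theta^2$. Then $d\le1$. Also $1-2a+d\ge0$, because $(\theta-1-u)^2\ge u(1+u)$. So there are signs $\nu_1,\nu_2$, jointly independent of everything else, with $\mathbb E\nu_1=\mathbb E\nu_2=a$ and $\mathbb E\nu_1\nu_2=d$. By symmetry, $J(\theta D\nu_1\xi^B,\theta D\nu_2\eta^B)$ has the law of $\Xi_B(\theta D)$. Its average over the two signs is $(1+u)\Xi_B(D)$, so Jensen's inequality applies.

For part 3, note that $D(0,0,xy')=\frac12[J(Dx,y)+J(-Dx,-y)]$. By separate convexity, it suffices to bound $f(J(Dx,Dy))$ when $|x|$ and $|y|$ lie below profiles of cost at most $r$. Discard the intervals that miss $B$. Slide those that start to the left of $B$ so that they start at $\min B$. Neither operation lowers the profiles on $B$.

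With probability at least $e^{-4r}$, the two families are active in their respective processes. On this event, contraction lets us lower the volatilities to $|x|$ and $|y|$. At most $2r$ signs then matter, and they match those of $x,y$ with probability at least $4^{-r}$. Finally, $e^{-4r}4^{-r}\ge e^{-6r}$. ∎

**Lemma 8.** *There is an absolute $D_*\ge1$ with the following property. Let $(U,V)$ and $(\tilde U,\tilde V)$ each be admissible on $B$, with any joint law. Let $R$ be either $J(U,V)-\mathbb EJ(U,V)$ or $2J(\tilde U,\tilde V)-2J(U,V)$. Then, for $f\in\mathcal F$,*
$$\|f(R)\|_{L^2}\le Ce^{6|B|^{3/4}}\,\mathbb Ef(\Xi_B(D_*)).$$

*Proof.* Let $r_0=|B|^{3/4}$. Lemma 6 gives $\mathbb P(J(U,V)\notin C\mathcal N_r)\le Ce^{-r}$ for $r\ge r_0$. Since $\mathcal N_{mr_0}\subset Cm^3\mathcal N_{r_0}$, integration gives $\mathbb EJ(U,V)\in C\mathcal N_{r_0}$. Thus $\mathbb P(R\notin C\mathcal N_r)\le Ce^{-r}$ for $r\ge r_0$.

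Apply this at level $13r$, and choose $D_*$ so that $C\mathcal N_{13r}\subset D_*\mathcal N_r$. By Lemma 7,
$$\mathbb P\big(f(R)>e^{6r}\,\mathbb Ef(\Xi_B(D_*))\big)\le Ce^{-13r}\qquad(r\ge r_0).$$
Integrating this tail proves the claim. ∎

Let $g_k=\lceil2^{7k/8}\rceil$, and fix an absolute $k_0$ with $\sum_{k\ge k_0}g_k2^{-k}\le1/6$. Choose $k_1\ge k_0$ with $g_{k_1}\ge T$. Let $G$ consist of the first $g_k$ points of every dyadic interval of length $2^k$, for $k_0\le k\le k_1$. This set has period $2^{k_1}$ and density $\gamma\le1/6$.

**Proposition 9.** *There is an absolute $D$ with the following property. If $B$ is dyadic of length $2^k$, $k_0\le k\le k_1$, and $(U,V)$ is admissible on $B$ and vanishes on $G$, then*
$$\Lambda:=J(U,V)-\mathbb EJ(U,V)\preceq\Xi_B(D).$$

*Proof.* We construct constants $D_k\ge D_*$ for the successive levels. At level $k_0$, Lemma 8 gives $\Lambda\preceq C\,\Xi_B(D_*)$. Part 2 of Lemma 7 then gives an absolute $D_{k_0}$.

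Now let $|B|=2^{k+1}$, with halves $B^-$ and $B^+$. Let $(\tilde U,\tilde V)$ have independent halves, each with its original law. The first $g_k$ entries in $B^+$ vanish. So a maximal coupling makes the two pairs agree outside an event $\Omega_0$ of probability $p_0\le e^{-g_k}$.

Define $\tilde\Lambda$ from $(\tilde U,\tilde V)$ in the same way as $\Lambda$. It is obtained from the centered triples of the two halves by the separately affine map
$$(x_-,y_-,M_-),\ (x_+,y_+,M_+)\ \longmapsto\ \left(\binom{x_-}{x_+},\binom{y_-}{y_+},\begin{pmatrix}M_-&x_-y_+'\\x_+y_-'&M_+\end{pmatrix}\right).$$
The volatilities of $\xi^{B^\pm}$ are at most those of $\xi^B$, and likewise for $\eta$. Induction, tensorization and contraction therefore give $\tilde\Lambda\preceq\Xi_B(D_k)$. This settles the case $p_0=0$.

Otherwise, put $\Delta=J(\tilde U,\tilde V)-J(U,V)$. Outside $\Omega_0$ we have $\Lambda=\tilde\Lambda+p_0\mathbb E[\Delta\mid\Omega_0]$. For $f\in\mathcal F$, convexity with weights $1/(1+p_0)$ and $p_0/(1+p_0)$ shows that, outside $\Omega_0$,
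$$f(\Lambda)\le f((1+p_0)\tilde\Lambda)+\mathbb E[f(2\Delta)\mathbf 1_{\Omega_0}].$$
Let $\delta_k=C\exp(6\cdot2^{3(k+1)/4}-g_k/2)\ge p_0$. By Cauchy–Schwarz and Lemma 8,
$$\begin{aligned}
\mathbb Ef(\Lambda)&\le\mathbb Ef((1+p_0)\tilde\Lambda)+\mathbb E\big[(f(2\Delta)+f(\Lambda))\mathbf 1_{\Omega_0}\big]\\
&\le\mathbb Ef\big((1+\delta_k)\Xi_B(D_k)\big)+\delta_k\,\mathbb Ef(\Xi_B(D_*))\\
&\le\mathbb Ef\big((1+\delta_k)^2\,\Xi_B(D_k)\big).
\end{aligned}$$
Set $u_k=(1+\delta_k)^2-1$. By Lemma 7 we may take $D_{k+1}=(1+\sqrt{u_k}+2u_k)D_k$. Since $7/8>3/4$, the series $\sum_k(\sqrt{u_k}+2u_k)$ converges, so the $D_k$ are bounded. ∎

**Proof of Theorem 1.** By scaling, assume $K=1$.

*Step 1: admissible pairs.* Suppose first that an admissible pair on $\{1,\dots,T\}$ vanishes on a translate of $G$. Since $g_{k_1}\ge T$, its support lies in one translated dyadic interval of length $2^{k_1}$. Proposition 9, stationarity of $\xi$, and contraction give
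$$U\preceq D\xi,\qquad UV'-\mathbb EUV'\preceq D^2\xi\eta'.\tag{5}$$

To remove the gaps, take $z$ uniform modulo $2^{k_1}$ and set $\chi_t=\mathbf 1\{t+z\notin G\}$. Then
$$\mathbb E_z\chi_t=1-\gamma,\qquad \mathbb E_z\chi_s\chi_t=1-2\gamma+\varphi(s-t),$$
where $\varphi$ is the autocorrelation of $\mathbf 1_G$. The Fourier coefficients of $\varphi$ are nonnegative and sum to $\gamma$. Expanding in a geometric series gives a finite representation
$$\frac1{1-2\gamma+\varphi(u)}=\sum_\theta c_\theta\cos(\theta u),\qquad\sum_\theta|c_\theta|\le\frac1{1-3\gamma}\le2.$$
Hence, for all $s$ and $t$,
$$1=\sum_\theta c_\theta\,\mathbb E_z\big[\chi_s\cos(\theta s)\,\chi_t\cos(\theta t)+\chi_s\sin(\theta s)\,\chi_t\sin(\theta t)\big].$$
For any admissible pair, multiply this identity by $U_sV_t-\mathbb EU_sV_t$ and absorb the sign of $c_\theta$ into $U$. This writes $UV'-\mathbb EUV'$ as a nonnegative combination, of total weight at most $4$, of matrices covered by (5). Also $U=(1-\gamma)^{-1}\mathbb E_z[(\chi_tU_t)_t]$. By summation, every admissible pair satisfies
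$$U\preceq C\xi,\qquad UV'-\mathbb EUV'\preceq C\xi\eta'.\tag{6}$$

*Step 2: general $\tau$.* For $0\le a,b<\tau$, the pair $(U_{j\tau+a},V_{j\tau+b})_j$, padded with zeros, is admissible. Let $\hat\xi_t=\varepsilon_t\sqrt{L_{\lfloor t/\tau\rfloor}}$, and let $\hat\eta$ be an independent copy. Along each residue class, $\hat\xi$ is a burst process. Applying (6) to the residue classes, then contraction and summation, gives
$$U\preceq C\tau\hat\xi,\qquad UV'-\mathbb EUV'\preceq C\tau^2\hat\xi\hat\eta'.$$

By tensorization, it remains to show $\hat\xi\preceq\tau\xi$. An active interval $[s,s+h)$ is stretched in $\hat\xi$ to the union of the pieces $[\tau s+ih,\tau s+(i+1)h)$, $0\le i<\tau$. For fixed $i$, the map from an interval to its $i$th piece is injective and preserves length. So the process $L^{(i)}$ built from the $i$th pieces can be coupled below a copy of $L$. Since $\sqrt{L_{\lfloor t/\tau\rfloor}}\le\sum_i\sqrt{L^{(i)}_t}$, contraction and summation finish the proof. ∎

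## Appendix C: Moments of the Burst Process

We twice use the following consequence of tail integration. Suppose $\phi(mr)\le15m^{3/2}\phi(r)$ and $\mathbb P(|X|>\phi(r))\le Ce^{-r}$ for all $r,m\ge1$. Then $\|X\|_{L^r}\le C\phi(r)$.

Vectors are extended by zero outside the window, and $b_I$ denotes the restriction of $b$ to $I$. Note that $\sum_{|I|=h}\|b_I\|_2^2=h\|b\|_2^2$.

**Lemma 10.** *For $r\ge1$, $\|b'\xi\|_{L^r}\le C\sigma_r(b)$.*

*Proof.* Normalize $\sigma_r(b)=r$, so that $\|b\|_2^2\le r$. We show that $\mathbb P(|b'\xi|>Cr)\le Ce^{-r}$. Assign each time with $L_t>0$ to a longest active interval containing it, breaking ties in a fixed way. Call $I$ *heavy* if $\|b_I\|_1>2\sqrt{|I|}$, and *light* otherwise.

A heavy interval has $\|b_I\|_2>2$, so at most $hr$ heavy intervals have length $h$. The probability that one longer than $r$ is active is at most $\sum_{h>r}hre^{-2h}\le Ce^{-r}$.

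Any disjoint family of heavy intervals of length at most $r$ has cost at most $r/2$. Otherwise some subfamily has cost in $(r/2,r]$, and its profile gives $\sigma_r(b)>r$. A minimal subcover by intervals splits into two families, each consisting of disjoint intervals. So the union of all heavy intervals of length at most $r$ has at most $r$ points. The maximal intervals of this union form a family of cost at most $r$. Its profile dominates the part of $\xi$ assigned to these heavy intervals, so that part contributes at most $r$.

Let $S$ be the contribution of the light intervals. For these, $u_I=\frac12\sqrt{|I|}\,\|b_I\|_1$ satisfies $u_I\le|I|$ and $u_I\le|I|\|b_I\|_2$. Average over the signs first, using $\cosh x\cosh y\le\cosh(x+y)$ for $x,y\ge0$. This gives
$$\log\mathbb Ee^{\pm S/2}\le\sum_{I\text{ light}}e^{-2|I|}(\cosh u_I-1)\le\sum_hh^3e^{-h}\|b\|_2^2\le Cr.$$
Markov's inequality completes the proof. ∎

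**Lemma 11.** *For a seminorm $N$ on $\mathbb R^T$, let $\mu(N)$ be the supremum of $\mathbb EN(M)$ over random vectors with $\|b'M\|_{L^4}\le\|b\|_2$ for all $b$. Then, for $r\ge1$,*
$$\|N(\xi)\|_{L^r}\le C\Big(\mu(N)+\sup_{\mathcal Z_r}N\Big).$$

*Proof.* By Fatou's lemma, we may keep only finitely many intervals $I_1,I_2,\dots$, listed by nonincreasing length $h_i$. Take independent $\omega_i$ that are uniform on $\{\pm1\}^{I_i}$ with probability $e^{-2h_i}$ and zero otherwise. Let $\zeta_i$ be $\sqrt{h_i}\,\omega_i$, restricted to the times not covered by earlier active intervals. Then $\sum_i\zeta_i$ has the law of $\xi$. Write $\mathcal G_i=\sigma(\omega_j:j<i)$.

Let $E$ be an event of probability at least $e^{-r}$. It suffices to find an outcome in $E$ at which $N(\sum\zeta_i)\le C(\mu(N)+\sup_{\mathcal Z_r}N)$.

Put $Q=\mathbb P(\cdot\mid E)$. Let $\rho_i$ be the density of the conditional $Q$-law of $\omega_i$ given $\mathcal G_i$, relative to its original law. Set
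$$\Phi(u)=u\log u-u+1,\qquad H_i=\mathbb E[\Phi(\rho_i)\mid\mathcal G_i].$$
The chain rule for relative entropy gives $\mathbb E_Q\sum H_i\le r$.

Let $a_i=e^{1+h_i}$, $\bar\zeta_i=\zeta_i\mathbf 1\{\rho_i\le a_i\}$ and $m_i=\mathbb E_Q[\bar\zeta_i\mid\mathcal G_i]$. Decompose
$$\sum_i\zeta_i=\sum_i(\zeta_i-\bar\zeta_i)+\sum_im_i+M,\qquad M=\sum_i(\bar\zeta_i-m_i).$$

*The first sum* lies in $\mathcal K_R$, where $R=\sum h_i\mathbf 1\{\rho_i>a_i\}$. Since $\Phi(u)\ge h_iu$ for $u>a_i$, we have $\mathbb E_QR\le r$.

*The second sum* has terms $m_i=\mathbb E[\zeta_i(\rho_i\mathbf 1\{\rho_i\le a_i\}-1)\mid\mathcal G_i]$. The inequality $(u\mathbf 1\{u\le a_i\}-1)^2\le2a_i\Phi(u)$ and Cauchy–Schwarz give $\|m_i\|_2^2\le Ch_i^2e^{-h_i}H_i$. For a unit vector $b$, it follows that
$$b'\sum_im_i\le C\Big(\sum_ih_i^2e^{-h_i}\|b_{I_i}\|_2^2\Big)^{1/2}\Big(\sum_iH_i\Big)^{1/2}\le C\Big(\sum_iH_i\Big)^{1/2}.$$

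*The vector $M$* is a sum of martingale differences under $Q$. The variable $|b'\bar\zeta_i|$ is at most $h_i\|b_{I_i}\|_2$, and it is nonzero with conditional probability at most $e^{1-h_i}$. The Burkholder–Rosenthal inequality bounds a martingale's fourth moment by a constant times the second moment of its predictable variance plus the fourth moments of its increments. Hence
$$\mathbb E_Q|b'M|^4\le C\Big(\sum_ih_i^2e^{-h_i}\|b_{I_i}\|_2^2\Big)^2+C\sum_ih_i^4e^{-h_i}\|b_{I_i}\|_2^4\le C\|b\|_2^4.$$
Therefore $\mathbb E_QN(M)\le C\mu(N)$.

By Markov's inequality, the three bounds $R\le4r$, $\sum H_i\le4r$ and $N(M)\le4C\mu(N)$ hold together with positive $Q$-probability. ∎

**Proof of Theorem 2.** *Upper bounds.* Lemma 10 handles linear forms. Applied conditionally on $\eta$, it also gives $\|\xi'A\eta\|_{L^r}\le C\|\sigma_r(A\eta)\|_{L^r}$.

Let $A_I$ consist of the rows of $A$ indexed by $I$. Call $I$ *leading* if $\|A_I\|_F^2>e^{-|I|}\|A\|_F^2/r$. At most $hre^h$ leading intervals have length $h$. The number of families of leading intervals with cost at most $r$ is therefore at most
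$$e^{2r}\prod_{I\text{ leading}}(1+e^{-2|I|})\le e^{3r}.$$
Their profiles, with all choices of signs, form a set $\mathcal H\subset\mathcal K_r$ of size at most $e^{4r}$. By Lemma 10,
$$\Big\|\max_{x\in\mathcal H}|x'A\eta|\Big\|_{L^r}\le e^4\max_{x\in\mathcal H}\|x'A\eta\|_{L^r}\le C\Psi_r(A).$$

Splitting each family into its leading and nonleading intervals gives $\sigma_r(Ay)\le\max_{x\in\mathcal H}|x'Ay|+N(y)$, where
$$N(y)=\sqrt r\,\|Ay\|_2+\max_{\mathcal I}\sum_t\pi_{\mathcal I}(t)|(Ay)_t|.$$
Here $\mathcal I$ ranges over families of nonleading intervals with cost at most $r$. Since $N(y)\le\sigma_r(Ay)$, we have $\sup_{\mathcal Z_r}N\le\Psi_r(A)$. By Hölder's inequality, the maximum in $N(y)$ is at most
$$\max_{\mathcal I}\sum_{I\in\mathcal I}|I|\,\|A_Iy\|_2\le r^{3/4}\Big(\sum_{I\text{ nonleading}}|I|\,\|A_Iy\|_2^4\Big)^{1/4}.$$
For $M$ as in the definition of $\mu(N)$, Minkowski's inequality gives $\mathbb E\|A_IM\|_2^4\le\|A_I\|_F^4$. Also,
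$$\sum_{I\text{ nonleading}}|I|\,\|A_I\|_F^4\le\frac{\|A\|_F^4}r\sum_hh^2e^{-h}.$$
Thus $\mu(N)\le C\sqrt r\|A\|_F$, and Lemma 11 yields $\|\xi'A\eta\|_{L^r}\le C\Psi_r(A)$. The bound for $U'AV$ follows from Theorem 1.

*Lower bounds.* Applying Theorem 1 to two independent standard Gaussian vectors gives
$$\|b'\xi\|_{L^r}\ge c\sqrt r\|b\|_2,\qquad\|\xi'A\eta\|_{L^r}\ge c\sqrt r\|A\|_F.$$
Part 3 of Lemma 7 with $f(x,y,M)=|b'x|^r$, followed by contraction, gives $\|b'\xi\|_{L^r}\ge e^{-6}\sup_{x\in\mathcal K_r}b'x$. Hence $\|b'\xi\|_{L^r}\ge c\sigma_r(b)$. Using this twice,
$$\|\xi'A\eta\|_{L^r}\ge c\|\sigma_r(A\eta)\|_{L^r}\ge c\sup_{x\in\mathcal Z_r}\|x'A\eta\|_{L^r}\ge c^2\sup_{x,y\in\mathcal Z_r}x'Ay.$$
Finally, $Z=\xi+\eta$ and $\tilde Z=\xi-\eta$ have the same law. For symmetric $A$ we have $Z'AZ-\tilde Z'A\tilde Z=4\xi'A\eta$, so
$$\|Z'AZ-\mathbb EZ'AZ\|_{L^r}\ge2\|\xi'A\eta\|_{L^r}.$$
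Fact 1 shows that $Z$ satisfies the assumptions. ∎

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 3.** By Fact 2, $\Psi_r(A)\le\sqrt r\|A\|_F+4r^2\|A\|$. Split $A$ into $\tau^2$ submatrices according to the residues of its indices modulo $\tau$. Their Frobenius norms sum to at most $\tau\|A\|_F$, and each has operator norm at most $\|A\|$. After division by $\sqrt K$, the corresponding pairs of subsequences are admissible. Apply (6) and Theorem 2 to each pair, add the $L^r$ bounds, and use Markov's inequality. ∎

**Proof of Corollary 4.** The argument is the standard one, as in [8, 14].

*Deviation bound.* We have $\mathbb E[\mathbf X'A\mathbf W]=0$. Apply Corollary 3 to each pair of rescaled columns of $\mathbf X$ and $\mathbf W$. With probability at least $1-\delta$, all entries of $\mathbf X'A\mathbf W$ have absolute value at most $\lambda/4$.

*Restricted eigenvalue.* Let $\Gamma_0=\widehat\Gamma-\mathbb E\widehat\Gamma$. Take a $1/4$-net of the unit sphere on each support of size $\min\{64s,p\}$. This needs at most $(9p)^{64s}$ points in total. For each point $v$, apply Corollary 3 to $U=V=\mathbf Xv$ at level
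$$r_1=c\kappa\sqrt n/\tau\ge128s\log(9p).$$
Since $\|A\|_F\le n^{-1/2}$, the resulting bound is at most $\alpha/54$ when $c$ is small. So, with probability at least $1-e^{-r_1/2}$, we have $|v'\Gamma_0v|\le\alpha/27$ for all $64s$-sparse unit vectors.

Lemma 12 of [8] states that a bound $|v'\Gamma_0v|\le d$ on $2k$-sparse unit vectors implies $|v'\Gamma_0v|\le27d(\|v\|_2^2+\|v\|_1^2/k)$ for all $v$. Hence
$$v'\widehat\Gamma v\ge\alpha\|v\|_2^2-\frac{\alpha}{32s}\|v\|_1^2.$$

*Error bounds.* Let $S$ be the support of $\Theta^\star$. With entrywise $\ell_1$ norms, optimality of $\widehat\Theta$ gives
$$0\le\operatorname{tr}(\Delta'\widehat\Gamma\Delta)\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1.$$
Thus $\|\Delta\|_1\le4\sqrt s\|\Delta\|_F$. It follows that
$$\tfrac\alpha2\|\Delta\|_F^2\le\operatorname{tr}(\Delta'\widehat\Gamma\Delta)\le\tfrac32\lambda\sqrt s\|\Delta\|_F,$$
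which gives both claims. ∎

## Appendix E: Verification of Facts 1 and 2

**Fact 1.** Stationarity and centering are immediate. The marginals are subgaussian because $\mathbb P(L_t\ge h)\le\sum_{k\ge h}ke^{-2k}\le Ce^{-h}$.

The past up to time $0$ and the future from time $l$ share only the activation indicators of intervals containing $\{0,\dots,l\}$. Some such interval is active with probability at most $e^{-2l}\sum_{j\ge1}je^{-2j}<e^{-2l}/4$. Recompute the futures of $\xi$ and $\eta$ using fresh copies of these indicators. The new future has the same law and is independent of the past. It differs from the old one with probability at most $e^{-2l}$. ∎

**Fact 2.** Singletons give $\mathbb B_1\subset\mathcal K_r$. A family of cost at most $r$ has $\|\pi_{\mathcal I}\|_2^2\le\sum|I|^2\le r^2$ and $\|\pi_{\mathcal I}\|_1\le r^{3/2}$.

For the last inclusion, first let $r$ be an integer, and take a family of cost at most $mr$. Cover each of its intervals longer than $r$ by intervals of length $r$. This at most doubles the cost and lowers the profile by a factor of at most $\sqrt m$. Pack the resulting intervals into groups of cost at most $r$, merging groups whenever possible. At most one group then has cost at most $r/2$, so there are at most $4m+1\le5m$ groups. Hence $\mathcal K_{mr}\subset5m^{3/2}\mathcal K_r$. For real $r$, use $mr\le2m\lfloor r\rfloor$. ∎
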